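# APPROACHABILITY WITH LIPSCHITZ CONTROLS IN CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous time the exponential weight algorithm moves at bounded speed and has bounded cumulative regret. We obtain both properties for every approachable convex set, in every game with bi-affine vector payoffs whose compact convex action sets are semialgebraic or, more generally, definable in an o-minimal structure. In fact any strategy can be imitated by an $L$-Lipschitz one, with cumulative error $O(1/L)$ for all time. We deduce results for discrete time, for internal consistency on convex sets and for differential games. The theorem is sharp in two directions: controls with $r$ bounded derivatives have optimal error of order $T^{(r-1)/(2r-1)}$ at horizon $T$, and without definability the error of Lipschitz controls can grow like a power of $T$. As a step of the proof, every definable Lipschitz function on a ball is shown to be a difference of convex functions.

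## 1. Presentation

Sorin (2009) analyzes the exponential weight algorithm through two facts about its continuous time version. The cumulative regret stays bounded, and the mixed action is a Lipschitz function of time. The second fact permits the return to discrete time. He obtains both for internal regret as well, thanks to the Lipschitz continuity of a certain invariant measure.

These two problems are instances of approachability (Blackwell, 1956), and we ask how far the method extends. In general the player has to use an optimal strategy of an auxiliary zero-sum game, and optimal strategies depend discontinuously on the game. Averaging them over a moving window restores Lipschitz continuity, but gives only a bound of order $\sqrt t$ on the cumulative error. We show that a bounded error can nevertheless be achieved.

The model is the following. A player and an opponent have nonempty compact convex action sets $P$ and $Y$ in Euclidean spaces. The vector payoff $u(p,y)$ is bi-affine. By appending a coordinate equal to 1 to each action, we regard it as a linear function of the matrix $p\otimes y$. A *strategy* maps measurable paths $\{y_t\}$ to measurable paths $\{p_t\}$, so that $p$ on $[0,t]$ depends only on $y$ on $[0,t]$. It is *$L$-Lipschitz* if all the paths it produces are.

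**Definition**

A closed convex set $\Gamma$ is *approachable* if for each $y\in Y$ there is $p\in P$ with $u(p,y)\in\Gamma$. The *cumulative error* at time $t$ is
$$e_t=\operatorname{dist}\Big(\int_0^t u(p_s,y_s)\,ds,\ t\Gamma\Big).$$

Throughout, *definable* refers to a fixed o-minimal expansion of the real field, see van den Dries (1998). The reader may replace this word by "semialgebraic". Our main result, Theorem 4.1, implies that **if $P$ and $Y$ are definable, then for every approachable $\Gamma$ and every $L>0$ some $L$-Lipschitz strategy guarantees $e_t\le C/L$ for all $t\geq 0$**, where $C$ depends only on $P$, $Y$ and $u$.

**Remark**

The hypothesis covers finite games, Euclidean and $\ell_p$ balls, sets of density matrices, and the moment bodies that represent mixed actions in polynomial games. The target need not be definable.

Section 2 recalls the classical procedure with a guide. Section 3 contains the geometric results, and Section 4 uses them to prove the main theorem. Section 5 returns to discrete time. Section 6 gives two applications and two lower bounds. Section 7 compares with earlier work.

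## 2. The guide procedure: unrestricted moves

**Notation**

Norms are Euclidean, $\Delta(N)$ is the simplex of $\mathbb R^N$, and $C$ is a constant that may change from line to line. Matrices $p\otimes y$ are identified with vectors of $\mathbb R^d$, whose closed unit ball is $\Theta$. Let
$$g(\theta;p,q)=\max_{x\in P,\ y\in Y}\langle\theta,\ p\otimes y-x\otimes q\rangle .$$
This function is convex in $(p,q)$ and Lipschitz on $\Theta\times P\times Y$.

Besides the true play $(p,y)$, the player runs a fictitious play $(x,q)$. There the player selects the opponent's action $q$, and a *guide* selects $x$. The aim is to keep the two plays close whatever $x$ and $y$ are. The next argument is that of Krasovskii and Subbotin (1988) and, for approachability, of Bernstein and Shimkin (2015).

**Proposition 2.1.** *In discrete time one can choose $(p_n,q_n)$ as a function of the past so that $R_n=\sum_{m\le n}(p_m\otimes y_m-x_m\otimes q_m)$ satisfies $|R_n|\le C\sqrt n$.*

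**Proof**

By the minimax theorem, for each $\theta$ there is $F(\theta)\in P\times Y$ with
$$g(\theta;F(\theta))\le0. \tag{1}$$
The choice $(p_{n+1},q_{n+1})=F(R_n)$ gives $|R_{n+1}|^2\le|R_n|^2+C$. ∎

If the guide ensures $u(x_n,q_n)\in\Gamma$, Blackwell's theorem follows. When $P$ and $Y$ are definable, $F$ can be chosen definable, though in general not continuous.

## 3. Definable maps

In this section all objects depend definably on a parameter $\lambda$, which is not written. The words "bounded", "Lipschitz" and "finitely many" are meant uniformly in $\lambda$. This uniformity is needed for the inductions. We use the monotonicity theorem, $C^1$ cell decomposition and definable choice, which all hold in families. A *null* set is one of Lebesgue measure zero.

We need one further result. A bounded *regular cell* is defined by induction. In $\mathbb R^0$ it is a point. In $\mathbb R^d$ it is the graph of $\alpha$, or the band $\{(\theta',\theta_d):\alpha(\theta')<\theta_d<\beta(\theta')\}$, over a regular cell of $\mathbb R^{d-1}$. Here $\alpha<\beta$ are definable and $C^1$, with derivatives bounded by a fixed constant. Two points of a regular cell are joined inside it by a piecewise $C^1$ path of length at most $C$ times their distance.

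**Proposition 3.1** (Kurdyka and Parusiński, 2006, Proposition 1.4). *Given a definable family of bounded sets $S\subset\mathbb R^d$, there are orthogonal maps $O_1,\dots,O_N$, independent of the parameter, and a definable partition $S=S_1\cup\dots\cup S_N$ such that each nonempty $O_aS_a$ is a regular cell.*

### 3.1 Charts

The first lemma controls a one-parameter family of functions by finitely many functions.

**Lemma 3.1.** *Let $V\subset\mathbb R^d$ be bounded. Let $f:V\times[0,1]\to\mathbb R^m$ be definable, bounded, and Lipschitz in its last variable. After removing a definable null set from $V$, there is a bounded definable map $G$ on $V$, with values in a Euclidean space, such that*
$$|f(\theta,c)-f(\tilde\theta,c)|\le C\,|G(\theta)-G(\tilde\theta)|\qquad\forall\,\theta,\tilde\theta,c .$$

**Proof**

We may take $m=1$. We may also treat separately the pieces of a finite definable partition of $V$, since the index of the piece can be added to $G$ as a coordinate.

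By cell decomposition, assume that $V$ is open and that $f$ is $C^1$ on the open bands between $C^1$ functions $0=\zeta_0<\dots<\zeta_l=1$ on $V$. Suppose that $G_b$ works for
$$f_b(\theta,s)=f\big(\theta,(1-s)\zeta_{b-1}(\theta)+s\zeta_b(\theta)\big).$$
Then $(\zeta_0,\dots,\zeta_l,G_1,\dots,G_l)$ works for $f$, because $f$ is Lipschitz in $c$. Hence we may assume that $f$ is $C^1$ on $V\times(0,1)$.

The set $\Lambda(\theta)=\{\nabla_\theta f(\theta,c):0<c<1\}$ is bounded for almost every $\theta$. Indeed, on each line the bounded function $f(\cdot,c)$ has a bounded number of intervals of monotonicity. So $\int_V|\nabla_\theta f(\theta,c)|\,d\theta\le C$ for all $c$. For fixed $\theta$, the integrand has limits in $[0,\infty]$ as $c\to0$ and as $c\to1$. By Fatou's lemma these limits are finite almost everywhere. Remove the exceptional set.

Let $r$ be the dimension of the span of $\Lambda(\theta)$. Choose definably $c_1(\theta),\dots,c_r(\theta)\in(0,1)$ so that the vectors $\nabla_\theta f(\theta,c_j(\theta))$ span an $r$-volume at least half the supremum of such volumes. By Cramer's rule, every element of $\Lambda(\theta)$ is a combination of these vectors with coefficients in $[-2,2]$. After another partition and removal of a null set, $V$ is open, $r$ is constant and the $c_j$ are $C^1$. Put
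$$G(\theta)=\big(\theta,\ (c_j(\theta))_j,\ (f(\theta,c_j(\theta)))_j\big).$$
One has $\nabla_\theta f(\theta,c_j)=\nabla[f(\theta,c_j(\theta))]-\partial_cf\,\nabla c_j$, and $\partial_cf$ is bounded. Therefore
$$|\langle\nabla_\theta f(\theta,c),v\rangle|\le C\,|DG(\theta)v|\qquad\forall\,\theta,c,v. \tag{2}$$

Finally partition $G(V)$ by Proposition 3.1. Two points of one piece are joined in it by a path of length at most $C$ times their distance. This path has the form $G(\theta(s))$, where $\theta(s)$ is its first block of coordinates. Integrating (2) along $\theta(s)$ gives the result. ∎

**Definition**

A *chart* in $\mathbb R^d$ consists of orthonormal coordinates and definable Lipschitz functions $\xi_k:\mathbb R^{k-1}\times[0,1]\to\mathbb R$, $k=1,\dots,d$, nondecreasing in their last variable. Write $\theta_{<k}=(\theta_1,\dots,\theta_{k-1})$. The *domain* $D$ of the chart and its *parametrization* $\varphi:[0,1]^d\to\mathbb R^d$ are given by
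$$D=\{\theta:\ \xi_k(\theta_{<k},0)<\theta_k<\xi_k(\theta_{<k},1)\ \ \forall k\},\qquad \varphi_k(c)=\xi_k(\varphi_{<k}(c),c_k).$$
The chart is *adapted* to a map $F$ defined on $D$ if there is a Lipschitz map $\hat F$ on $[0,1]^d$ such that, for every $c$, the point $(\varphi(c),\hat F(c))$ lies in the closure of the graph of $F|_D$.

Thus $F$ becomes Lipschitz in the variables $c$, while each $c_k$ labels a family of uniformly Lipschitz graphs in the original variables.

**Proposition 3.2.** *Let $F$ be a bounded definable map on a bounded set $U\subset\mathbb R^d$. There are finitely many charts adapted to $F$ whose domains lie in $U$ and cover it up to a null set.*

**Proof**

We use induction on $d$, the case $d=0$ being trivial. Append $\theta$ itself to the components of $F$, and rescale so that $F$ has values in $(0,1)^m$. After removing a null set, $U$ is open and $F$ is $C^1$. At each point, $\max_j|\nabla F_j|>0$.

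*Step 1: choice of the last coordinate.* For an index $i$, a unit vector $\nu$ and $\varepsilon>0$, let $U(i,\nu,\varepsilon)$ be the set of points where
$$|\nabla F_i|=\max_j|\nabla F_j|,\qquad\Big|\frac{\nabla F_i}{|\nabla F_i|}-\nu\Big|\le\varepsilon .$$
Apply Proposition 3.1 to the single family of all the sets $Q\,U(i,\nu,\varepsilon)$, with $Q$ orthogonal. Its parameter is $(\lambda,i,\nu,\varepsilon,Q)$. This gives finitely many maps $O_a$. Let $v_a$ be the vector sent by $O_a$ to the last basis vector.

Only now fix a unit vector $\nu_0$ orthogonal to no $v_a$, and set $2\varepsilon=\min_a|\langle\nu_0,v_a\rangle|$. Let $\nu$ range over a finite $\varepsilon$-net of the sphere, and choose for each $\nu$ a map $Q$ with $Q\nu=\nu_0$. The corresponding sets $U(i,\nu,\varepsilon)$ cover $U$. Hence, up to a null set, $U$ is covered by finitely many sets which in the coordinates $O_aQ$ are open regular cells
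$$S=\{(\theta',\theta_d):\ \theta'\in V,\ \alpha(\theta')<\theta_d<\beta(\theta')\}.$$
Since $|\langle\nu,Q^{-1}v_a\rangle|\ge2\varepsilon$, one of the two functions $\gamma=F_i$ and $\gamma=1-F_i$ satisfies on $S$
$$\partial_d\gamma\ge\varepsilon\max_j|\nabla F_j|=\varepsilon|\nabla\gamma|>0. \tag{3}$$
It suffices to treat one such cell.

*Step 2: the last family of graphs.* For $\theta'\in V$ and $c\in[0,1]$ let
$$\xi(\theta',c)=\sup\Big(\{\alpha(\theta')\}\cup\{b:(\theta',b)\in S,\ \gamma(\theta',b)<c\}\Big).$$
This is nondecreasing in $c$, with $\xi(\cdot,0)=\alpha$ and $\xi(\cdot,1)=\beta$.

On a vertical segment of $S$, (3) bounds the increments of each $F_j$ by $1/\varepsilon$ times those of $\gamma$. So $F$ extends continuously to the two ends of the segment, and
$$f(\theta',c)=F(\theta',\xi(\theta',c))$$
is Lipschitz in $c$. The same holds for $\xi$, since $\theta$ was appended to $F$.

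We claim that $\xi$ is also Lipschitz in $\theta'$. Take a constant $A$ larger than $1/\varepsilon$, $|\nabla\alpha|$ and $|\nabla\beta|$. Let $\theta'(s)$, $0\le s\le l$, be a unit speed path in $V$, and let $b>\xi(\theta'(0),c)$. The path $(\theta'(s),b+As)$ stays above $\alpha$. If it ends below $\beta$, it lies entirely in $S$. In that case $\gamma$ is nondecreasing along it by (3), hence remains at least $c$. In all cases $\xi(\theta'(l),c)\le b+Al$. The claim follows since $V$ is a regular cell.

Extend $\xi$ to $\mathbb R^{d-1}\times[0,1]$ by $\xi_d(\theta',c)=\inf_{w\in V}[\xi(w,c)+C|\theta'-w|]$. The extension is definable, Lipschitz and nondecreasing in $c$.

*Step 3: induction.* By Lemma 3.1, outside a null subset of $V$ one can write $f(\theta',c)=\tilde f(G(\theta'),c)$, with $G$ bounded and definable and $\tilde f$ Lipschitz. Extend $\tilde f$ to the closure of its domain. Apply the induction hypothesis to $G$. Consider one of the resulting charts, with domain $D'$, parametrization $\varphi'$ and Lipschitz map $\hat G$.

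Adding $\xi_d$ to it gives a chart whose domain $D$ is the part of $S$ above $D'$. Define the Lipschitz map $\hat F(c',c_d)=\tilde f(\hat G(c'),c_d)$. Given $c=(c',c_d)$, choose $\theta'_n\in D'$ with $(\theta'_n,G(\theta'_n))\to(\varphi'(c'),\hat G(c'))$. The points
$$\big(\theta'_n,\ \xi(\theta'_n,c_d),\ f(\theta'_n,c_d)\big)$$
lie in the closure of the graph of $F|_D$ and converge to $(\varphi(c),\hat F(c))$. So the chart is adapted to $F$. The domains obtained cover $S$ up to a null set. ∎

### 3.2 Differences of convex functions

**Definition**

A function $H$ *controls* $f$ if $H+f$ and $H-f$ are convex on the unit ball.

In that case $H+|f|$ is convex, and so is $H-wf$ for $|w|\le1$.

**Theorem 3.1.** *For every definable family of 1-Lipschitz functions on $\mathbb R^d$ there is $C$ such that each member is controlled by a $C$-Lipschitz function.*

**Proof**

We use induction on $d$, the case $d=0$ being trivial. Subtracting $f(0)$ and truncating at $\pm1$, we may assume that $f$ is bounded. The regularization
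$$f_\varepsilon(\theta)=\sup_{v}\inf_{w}\Big[f(w)+\frac{|w-v|^2}{2\varepsilon}-\frac{|v-\theta|^2}{\varepsilon}\Big]$$
is 1-Lipschitz, has a Lipschitz gradient for each $\varepsilon$, and converges uniformly to $f$ (Lasry and Lions, 1986). The $f_\varepsilon$ again form a definable family. By Ascoli's theorem it is enough to treat this family. So assume that each $f$ is $C^{1,1}$, with no uniform bound on second derivatives.

Apply Proposition 3.2 to $\nabla f$ on the open unit ball. Fix a chart and an index $k$, and put
$$\psi_s(\theta)=\theta_k-\xi_k(\theta_{<k},s),\qquad s\in[0,1].$$
The functions $\xi_k(\cdot,s)$ form a definable Lipschitz family in fewer than $d$ variables. By induction, $\psi_s$ is controlled by a $C$-Lipschitz function $H_s$ with $H_s(0)=0$. The admissible pairs $(s,H_s)$ form a compact set for uniform convergence, so $s\mapsto H_s$ can be chosen Borel. Then
$$h_k=\int_0^1(H_s+|\psi_s|)\,ds$$
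is convex and $C$-Lipschitz. Let $h$ be the sum of the $h_k$ over all $k$ and all charts. We show that $Ch$ controls $f$.

*Upper bound for $f$.* For $\theta$ in the domain $D$ of a chart, let
$$c_k(\theta)=\min\{s:\ \xi_k(\theta_{<k},s)\ge\theta_k\}.$$
Then $\varphi(c(\theta))=\theta$. Since $\nabla f$ is continuous, $\nabla f(\theta)=\hat F(c(\theta))$.

The definable functions $c_k$ are $C^1$ on an open subset $D_0$ of full measure in $D$. As $\xi_k$ is Lipschitz in $s$, one has $w_k:=\partial_kc_k>0$ there. As $\xi_k$ is Lipschitz in $\theta_{<k}$, the function $c_k$ is nondecreasing in every direction $v$ with $v_k\ge C|v_{<k}|$. Hence $n_k:=\nabla c_k/w_k$ is bounded. The matrix $J$ with rows $n_k$ is triangular with unit diagonal, so $J$ and $J^{-1}$ are bounded.

Since $\hat F$ is Lipschitz, almost everywhere in $D_0$ one has
$$|D^2f\,v|\le C\max_kw_k|\langle n_k,v\rangle|\qquad\forall v.$$
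Thus column $j$ of the matrix $(J^{-1})^{\top}D^2f\,J^{-1}$ has norm at most $Cw_j$. This matrix is symmetric, so its entry $(i,j)$ is at most $C\min(w_i,w_j)\le C\sqrt{w_iw_j}$ in absolute value. It follows that
$$|\langle D^2f\,v,v\rangle|\le C\sum_kw_k\langle n_k,v\rangle^2. \tag{4}$$

*Lower bound for $h_k$.* Restrict all functions to a line $\tau\mapsto\theta+\tau v$. Consider a point of this line in $D_0$, and let $s$ be the value of $c_k$ there. By the implicit function theorem, the level set $\{c_k=s\}$ is locally a $C^1$ graph. It is contained in $\{\psi_s=0\}$. So at this point $\psi_s$ vanishes and has gradient $n_k$. The derivative of the convex function $H_s+|\psi_s|$ along the line therefore jumps there by at least $2|\langle n_k,v\rangle|$.

On an interval where $\langle n_k,v\rangle\ne0$, integrate these jumps using $|ds|=w_k|\langle n_k,v\rangle|\,d\tau$. One obtains, as measures on the part of the line lying in $D_0$,
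$$h_k''\ge2w_k\langle n_k,v\rangle^2\,d\tau. \tag{5}$$

The sets $D_0$ cover the ball up to a null set, and the derivative of $f$ along a line is absolutely continuous. By (4) and (5), $Ch\pm f$ is convex on almost every line in each direction. By continuity it is convex. ∎

## 4. The guide procedure: continuous time

From now until Section 6.4, $P$ and $Y$ are definable. We first replace the discontinuous map $F$ by a Lipschitz function of an auxiliary state.

**Notation**

Given a function $W$ on $\Theta\times Z$, its *descending slope* in $z$ is
$$\sigma(\theta,z)=\sup_{z'\in Z,\ z'\ne z}\frac{(W(\theta,z)-W(\theta,z'))^+}{|z-z'|}.$$

**Proposition 4.1.** *There are a compact convex subset $Z$ of a Euclidean space, a Lipschitz map $\pi:Z\to P\times Y$, a constant $\kappa>0$, and a continuous function $W$ on $\Theta\times Z$, concave in $\theta$ and convex in $z$, such that*
$$g(\theta;\pi(z))\le\kappa\,\sigma(\theta,z)\qquad\forall\,\theta,z. \tag{6}$$

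**Proof**

Apply Proposition 3.2, on the open unit ball, to a definable map $F$ satisfying (1). Index the charts by $a=1,\dots,N$, and let $\rho_a(\theta)$ be the distance from $\theta$ to the domain $D^a$. The union of the domains is dense in $\Theta$, so $\min_a\rho_a=0$ on $\Theta$. Moreover $\hat F^a(c)\in P\times Y$, and by continuity
$$g(\varphi^a(c);\hat F^a(c))\le0\qquad\forall c\in[0,1]^d. \tag{7}$$

Let $Z=\Delta(N)\times([0,1]^d)^N$, with elements $z=(w,c^1,\dots,c^N)$. Define $\pi(z)=\sum_aw_a\hat F^a(c^a)$ and
$$E(\theta,z)=\sum_aw_a\rho_a(\theta)+\sum_{a,k}\int_0^{c^a_k}\big(\xi^a_k(\theta_{<k},s)-\theta_k\big)\,ds .$$
Each term of the second sum uses the coordinates of its own chart. Since $\xi^a_k$ is nondecreasing in $s$, $E$ is convex in $z$.

By Theorem 3.1, $\rho_a$ is controlled by some $H_a$, and the integrands are controlled by functions $H_{a,k,s}$. As in the proof of that theorem, these can be taken uniformly Lipschitz, zero at the origin and Borel in $s$. Then
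$$W(\theta,z)=E(\theta,z)-\sum_aH_a(\theta)-\sum_{a,k}\int_0^1H_{a,k,s}(\theta)\,ds$$
is concave in $\theta$, and it has the same slope in $z$ as $E$.

It remains to prove (6). Replacing $w$ by a vertex $b$ with $\rho_b(\theta)=0$ lowers $W$ by $\sum_aw_a\rho_a(\theta)$. Hence
$$\sum_aw_a\rho_a(\theta)\le\sqrt2\,\sigma(\theta,z). \tag{8}$$

Let $\epsilon^a_k=\xi^a_k(\theta_{<k},c^a_k)-\theta_k$ be the derivative of $W$ in $c^a_k$. If $c^a_k$ can be moved in the direction of $-\epsilon^a_k$, then $|\epsilon^a_k|\le\sigma(\theta,z)$. Otherwise either $c^a_k=0$ and $\epsilon^a_k>0$, or $c^a_k=1$ and $\epsilon^a_k<0$. In both cases $\epsilon^a_k$ is a Lipschitz function of $\theta$ that has the opposite sign on $D^a$, so $|\epsilon^a_k|\le C\rho_a(\theta)$.

The definition of $\varphi^a$ gives
$$|\theta_k-\varphi^a_k(c^a)|\le|\epsilon^a_k|+C|\theta_{<k}-\varphi^a_{<k}(c^a)| .$$
By induction on $k$, $|\theta-\varphi^a(c^a)|\le C(\sigma(\theta,z)+\rho_a(\theta))$. Finally the convexity of $g$ in $(p,q)$, together with (7) and (8), yields
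$$g(\theta;\pi(z))\le\sum_aw_a\,g(\theta;\hat F^a(c^a))\le C\sum_aw_a|\theta-\varphi^a(c^a)|\le C\sigma(\theta,z).$$
∎

**Theorem 4.1.** *There is a constant $M=M(P,Y)$ with the following property. For every $L>0$ there are dates $0=t_0<t_1<\dots$, tending to infinity, and a rule assigning to each measurable path $(x_t,y_t)$ in $P\times Y$ an $L$-Lipschitz path $(p_t,q_t)$ in $P\times Y$, such that:*

*i) $(p,q)$ on $[0,t_{n+1}]$ depends only on $(x,y)$ on $[0,t_n]$;*

*ii) for all $t\ge0$,*
$$\Big|\int_0^t(p_s\otimes y_s-x_s\otimes q_s)\,ds\Big|\le\frac ML .$$

**Proof**

By a linear change of time, it suffices to treat one value of $L$. Let $R(t)$ be the integral in ii), and put
$$\Psi(R,\theta,z)=\langle\theta,R\rangle+W(\theta,z)-\tfrac12|\theta|^2,\qquad\Phi(R,z)=\max_{\theta\in\Theta}\Psi(R,\theta,z).$$
Then $\big|\Phi(R,z)-|R|\big|\le C$. If $\theta$ achieves the maximum, strong concavity gives
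$$\Phi(R+v,z)\le\Phi(R,z)+\langle\theta,v\rangle+\tfrac12|v|^2\qquad\forall v. \tag{9}$$

Let $\tau_n=t_{n+1}-t_n=1/(n+1)$ and $R_n=R(t_n)$. Start from any $z_0\in Z$. At date $t_n$, choose a saddle point $(\theta_n,z_{n+1})$ of the concave-convex function $\Psi(R_n,\cdot,\cdot)$ on
$$\Theta\times\{z\in Z:\ |z-z_n|\le\kappa\tau_n\}.$$
On $[t_n,t_{n+1}]$, let $z(t)$ move linearly from $z_n$ to $z_{n+1}$, and set $(p_t,q_t)=\pi(z(t))$. This rule satisfies i), and its paths are Lipschitz with a fixed constant.

The point $z_{n+1}$ minimizes $W(\theta_n,\cdot)$ on $Z$ under a convex constraint that is strictly satisfied at $z_n$. So there is a multiplier $\mu\ge0$ such that $z_{n+1}$ minimizes $W(\theta_n,z)+\mu|z-z_n|$ on $Z$, with $\mu|z_{n+1}-z_n|=\mu\kappa\tau_n$. The triangle inequality gives $\sigma(\theta_n,z_{n+1})\le\mu$. Comparing with $z=z_n$ and using (6), we get
$$W(\theta_n,z_n)-W(\theta_n,z_{n+1})\ge\mu\kappa\tau_n\ge\tau_ng_n,\qquad\text{where } g_n=g(\theta_n;\pi(z_{n+1})).$$
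Since $\theta_n$ maximizes $\Psi(R_n,\cdot,z_{n+1})$, it follows that
$$\Phi(R_n,z_{n+1})\le\Psi(R_n,\theta_n,z_n)-\tau_ng_n\le\Phi(R_n,z_n)-\tau_ng_n. \tag{10}$$

On the other hand $|R_{n+1}-R_n|\le C\tau_n$, and
$$\langle\theta_n,R_{n+1}-R_n\rangle\le\int_{t_n}^{t_{n+1}}g(\theta_n;\pi(z(t)))\,dt\le\tau_ng_n+C\tau_n^2. \tag{11}$$
Inequalities (9), (10) and (11) give
$$\Phi(R_{n+1},z_{n+1})\le\Phi(R_n,z_n)+C\tau_n^2 .$$
As $\sum\tau_n^2<\infty$, the sequence $R_n$ is bounded, uniformly in $z_0$ and $(x,y)$. Hence so is $R(t)$. ∎

**Corollary 4.1.** *For every approachable $\Gamma$ and every $L>0$, some $L$-Lipschitz strategy guarantees $e_t\le C/L$ for all $t$. The constant depends only on $P$, $Y$ and $u$.*

**Proof**

Choose a Borel map $b:Y\to P$ with $u(b(q),q)\in\Gamma$, and let the guide play $x_t=b(q_t)$. By i), this defines the paths successively on the intervals $[t_n,t_{n+1}]$. By convexity, $\int_0^tu(x_s,q_s)\,ds\in t\Gamma$. Now apply ii). ∎

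**Remark**

By i), the guide may follow any strategy against $q$. Whatever that strategy guarantees about the path of cumulative payoffs, an $L$-Lipschitz strategy guarantees within $C/L$. This includes nonconvex and moving targets.

## 5. Discrete time

In discrete time the cumulative error is $e_n=\operatorname{dist}(\sum_{m\le n}u(p_m,y_m),n\Gamma)$. The opponent may choose $y_n$ after seeing $p_n$.

**Proposition 5.1.** *Let $\Gamma$ be approachable. For every $L>0$ there is a strategy with*
$$|p_{n+1}-p_n|\le L,\qquad e_n\le C(1/L+Ln)\qquad\forall n.$$
*There is also a strategy with $|p_{n+1}-p_n|\le n^{-1/2}$ and $e_n\le C\sqrt n$ for all $n$.*

**Proof**

Run the strategy of Corollary 4.1 against the step path equal to $y_n$ on $[n-1,n)$. At stage $n$, play its value at time $n-1$, which depends only on $y_1,\dots,y_{n-1}$. The payoff of a stage differs from the corresponding integral by at most $CL$. This proves the first claim.

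For the second, use $L=2^{-(i+1)/2}$ on the block of stages $2^i\le n<2^{i+1}$. At the start of each block, restart the procedure with $R=0$ and with the current state as $z_0$. The error on block $i$, or on an initial part of it, is at most $C2^{i/2}$. Since $\Gamma$ is convex, $e_n$ is at most the sum of these errors. ∎

**Remark**

Blackwell's rate is thus attained with total movement $O(\sqrt n)$. Playing by blocks of length $l$ gives error $\sqrt{nl}$ and movement $n/l$, hence only $n^{2/3}$ for their sum.

## 6. Extensions

### 6.1 Internal consistency on convex sets

A predictor chooses $p_t$ in a definable convex body $P$ and receives $\langle p_t,X_t\rangle$, where $|X_t|\le1$.

**Proposition 6.1.** *Some 1-Lipschitz strategy satisfies, for all $t$ and all affine maps $\phi:P\to P$,*
$$\int_0^t\langle\phi(p_s)-p_s,X_s\rangle\,ds\le C.$$

**Proof**

Apply Theorem 4.1 to $P\times\{1\}$ and the unit ball, with a guide who maximizes $\langle x_t,q_t\rangle$. The corresponding integral for the fictitious play is nonpositive. The integrand is a linear function of $(p_s,1)\otimes X_s$. Its norm is bounded uniformly in $\phi$, because $P$ is bounded and has nonempty interior. ∎

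For the simplex, viewed in its affine hull, one recovers the bounded internal regret of Sorin (2009, Proposition 5.3).

### 6.2 Differential games

Consider the dynamics $\dot\zeta_t=A(\zeta_t)(p_t\otimes y_t)$ on $[0,1]$, with $\zeta_0$ given. Here $A$ is bounded and Lipschitz, with values in linear maps. The player minimizes a Lipschitz function of $\zeta_1$. Let $V$ be the infimum over strategies of the supremum of this cost over $y$. Let $V_L$ be the same quantity for $L$-Lipschitz strategies.

**Proposition 6.2.** $0\le V_L-V\le C/L$.

**Proof**

Let the guide use any given strategy against $q$, and let $\zeta^*$ be the trajectory generated by $(x,q)$. Then
$$\zeta_t-\zeta^*_t=\int_0^tA(\zeta_s)\dot R(s)\,ds+\int_0^t(A(\zeta_s)-A(\zeta^*_s))(x_s\otimes q_s)\,ds .$$
The map $s\mapsto A(\zeta_s)$ is Lipschitz uniformly in $L$. Integration by parts therefore bounds the first term by $C/L$. Gronwall's lemma gives $|\zeta_1-\zeta^*_1|\le C/L$. ∎

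### 6.3 Smoother controls

Let $r\ge1$ be real, and let $m$ be the integer with $m<r\le m+1$. A strategy is *$r$-smooth* if its paths are $C^m$ and their $m$-th derivative is $(r-m)$-Hölder with constant 1.

**Proposition 6.3.** *Let $T\ge1$. For every approachable $\Gamma$, some $r$-smooth strategy guarantees $e_t\le CT^{(r-1)/(2r-1)}$ on $[0,T]$. This order cannot be improved, even for external regret with two actions.*

**Proof**

For $r=1$ the upper bound is Corollary 4.1. For $r>1$, take the $L$-Lipschitz path of that corollary, extended by a constant for $t<0$. Convolve it with a fixed smooth probability density on $[0,1]$, rescaled to $[0,\tau]$. The new path stays in $P$, depends only on the past, and is within $L\tau$ of the old one. Its $j$-th derivative is at most $CL\tau^{1-j}$ for $j=m,m+1$. Its $m$-th derivative therefore has Hölder constant at most $CL\tau^{1-r}$. With $L=\tau^{r-1}/C$, the error is $O(\tau^{1-r}+T\tau^r)$. Take $\tau=T^{-1/(2r-1)}$.

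For the lower bound, let $P=Y=[-1,1]$, $u(p,y)=(y,py)$ and $\Gamma=\{(a,b):|a|\le b\}$. Then
$$\sqrt2\,e_T\ge\Big|\int_0^Ty_t\,dt\Big|-\int_0^Tp_ty_t\,dt .$$
Divide $[0,T]$ into $n$ intervals of length $\tau$, and let $y$ be an independent uniform sign on each. By Khintchine's inequality, the first term has expectation at least $\sqrt{T\tau/2}$.

On each interval except the first, $p$ is within $\tau^r$ of its Taylor polynomial of degree $m$ at the left end. This polynomial is determined by the earlier signs. Hence
$$\sqrt2\,\mathbb E\,e_T\ge\sqrt{T\tau/2}-T\tau^r-\tau .$$
For $n=\lceil100\,T^{2r/(2r-1)}\rceil$, each of the last two terms is at most $\sqrt{T\tau}/10$. The bound is then of order $T^{(r-1)/(2r-1)}$. ∎

**Remark**

Bounded error is thus impossible for every $r>1$. The case $r=1$, after a change of time, shows that the order $1/L$ is optimal in Theorem 4.1 and in Proposition 6.2.

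### 6.4 Arbitrary convex action sets

**Proposition 6.4.** *There is a game with $P$ a box in $\mathbb R^4$, $Y$ a compact convex subset of $\mathbb R^{10}$, and an approachable cone $\Gamma\subset\mathbb R^2$, in which every $L$-Lipschitz strategy, for every $L$, satisfies*
$$\limsup_{T\to\infty}\ T^{-1/39}\sup_ye_T>0 .$$

**Proof**

*A curve.* Let $B=800$ and $\rho=1/20$, so that $\rho^2B=2$. For $\theta\in[0,1]$, put $\chi_k(\theta)=\exp(iB^k\theta)$ and
$$v(\theta)=\sum_{k\ge0}\rho^k\chi_k(\theta),\qquad w(\theta)=\theta-\sum_{k<l}\rho^{k+l}\operatorname{Im}\big(\bar\chi_k(\theta)\chi_l(\theta)\big).$$
Define the antisymmetric function
$$\omega(\theta,\theta')=\operatorname{Im}\big(\bar v(\theta)v(\theta')\big)+w(\theta')-w(\theta).$$
For $h=\theta'-\theta>0$, expansion gives
$$\omega=h+\sum_k\rho^{2k}\sin(B^kh)+\sum_{k<l}\rho^{k+l}\operatorname{Im}\big[(\bar\chi_k(\theta)-\bar\chi_k(\theta'))(\chi_l(\theta)+\chi_l(\theta'))\big].$$
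Let $m\ge1$ satisfy $B^{-m}<h\le B^{1-m}$. The contributions are bounded as follows.

- The term $h$ and the sines with $k<m$ give at least $0.84\cdot2^mh$.
- The sine with $k=m$ gives at least $-2^mh/\pi$.
- The remaining sines give at least $-2^mh/399$.
- The double sum is at most $\frac2{19}\sum_k\rho^{2k}\min(2,B^kh)\le0.22\cdot2^mh$ in absolute value.

Thus $\omega\ge2^mh/4$. Since $2^m\ge B^{m/10}\ge h^{-1/10}$, we obtain
$$(\theta'-\theta)\,\omega(\theta,\theta')\ge\tfrac14|\theta'-\theta|^{19/10}\qquad\forall\,\theta,\theta'. \tag{12}$$

*The game.* For $j\ge1$, let $I_j=(2^{-j},2^{1-j}]$ and $\delta_j=2^{-40j}$. For $\theta\in I_j$, put $s(\theta)=(-1)^k$, where $k\delta_j$ is a nearest multiple of $\delta_j$. Put $s(0)=1$. The curve $x(\theta)=(v(\theta),w(\theta),s(\theta))$ lies in $P=[-2,2]^3\times[-1,1]$. We write the points of $P$ as $p=(p^v,p^w,p^s)$, with $p^v\in\mathbb C$.

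Let $Y$ be the set of pairs $(y_0,y_1)$ of affine functions on $\mathbb R^4$, with coefficients in $[-10,10]$, such that
$$y_0(x(\theta))+\theta\,y_1(x(\theta))\le0\qquad\forall\theta\in[0,1].$$
Let $u(p,y)=(y_0(p),y_1(p))$ and $\Gamma=\{a:\ a_0+\theta a_1\le0\ \ \forall\theta\in[0,1]\}$. For fixed $y$, the minimax theorem in $(p,\theta)$ gives $p$ with $u(p,y)\in\Gamma$. So $\Gamma$ is approachable.

Fix $j$, and write $\delta=\delta_j$ and $\ell=\delta^{19/10}/32$. For a multiple $\theta$ of $\delta$ in the interior of $I_j$, define
$$\Omega_\theta(p)=\operatorname{Im}(\bar v(\theta)p^v)+p^w-w(\theta),\qquad y^\theta=\big(\theta\,\Omega_\theta+\ell(1-s(\theta)p^s),\ -\Omega_\theta\big).$$
The constraint at $\theta'$ reads $\ell(1-s(\theta)s(\theta'))\le(\theta'-\theta)\omega(\theta,\theta')$. It follows from (12), because $s(\theta')\ne s(\theta)$ implies $|\theta'-\theta|\ge\delta/2$. Hence $y^\theta\in Y$.

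*The opponent.* Let $\theta_n$ be a symmetric random walk with steps $\pm\delta$. It starts at the midpoint of $I_j$ and is stopped at distance $2^{-j-2}$ from it. The opponent plays $y^{\theta_n}$ on $[n,n+1)$. Let $T=2^{78j-5}$. By Kolmogorov's inequality, with probability at least $1/2$ the walk is not stopped by time $T$.

Let $U=\int_0^Tu(p_t,y_t)\,dt$. The path $p$ on $[0,n+1]$ depends only on $\theta_0,\dots,\theta_n$, and the walk is a martingale. Therefore
$$\sqrt2\,\mathbb E\,e_T\ge\mathbb E(U_0+\theta_TU_1)=\ell\,\mathbb E\int_0^T\big(1-s(\theta_{\lfloor t\rfloor})p^s_t\big)\,dt .$$
The integrand is nonnegative, and we may assume $L\ge1$. Until the walk is stopped, $s(\theta_n)$ changes sign at each integer $n$. The values of the integrand at $n-h$ and $n+h$ then add up to at least 1 for $0<h<1/(2L)$. Hence
$$\sqrt2\,\mathbb E\,e_T\ge\frac{\ell\,(T-1)}{4L}.$$
Finally $\ell T=2^{2j-10}\ge2^{-10}T^{1/39}$. ∎

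## 7. Comments

We first compare with other continuous time procedures. For external regret, Kwon and Mertikopoulos (2017) extend the argument of Sorin (2009) to general regularizations on convex sets. There the action is the gradient of a potential, so its regularity comes from the regularization. Hart and Mas-Colell (2003) study regret-based dynamics, and As Soulaimani, Quincampoix and Sorin (2009) relate approachability to differential games. Neither imposes a bound on speed. Convergence of the values of differential games with Lipschitz controls is due to Barron, Evans and Jensen (1984). Proposition 6.2 gives the optimal rate when one player is constrained, in the bi-affine definable case.

In discrete time, it is known that external regret of order $\sqrt n$ is compatible with $O(\sqrt n)$ switches, see Kalai and Vempala (2005) and Altschuler and Talwar (2018). This does not pass through the reduction of approachability to regret of Abernethy, Bartlett and Hazan (2011). A small change in the direction $\theta$ may produce a large change in $F(\theta)$. Changing $\theta$ rarely does not help either: against an adaptive opponent, $S$ changes cost regret of order $n/\sqrt S$ (Chen, Yu, Lawrence and Karbasi, 2020). For the regret of Section 6.1, Anagnostides, Farina, Fishelson, Luo and Schneider (2026) use the procedure of Section 2 to obtain the optimal dependence on the dimension, with no restriction on movement. Our constant $M$ is not explicit, and we make no claim of computational efficiency.

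The state variable is worth noting. The exponential weight algorithm computes its action from a cumulative sum alone. Here the state is a pair $(R,z)$. The component $z$ records a position in each chart and a mixture of the charts. By (6), whenever the action is bad in the current direction, moving $z$ at bounded speed lowers the potential fast enough to pay for it.

Several ingredients are borrowed. Proposition 3.2 is a relative of the Yomdin–Gromov parametrization (Gromov, 1987; Pila and Wilkie, 2006), with the added requirement that the coordinate hypersurfaces be uniformly Lipschitz graphs. The evaluation of $f$ along nearly extremal sections in Lemma 3.1 comes from that theory, and the sections are selected as in the barycentric spanners of Awerbuch and Kleinberg (2008). The curve of Section 6.4 was suggested by the vertical curves of the Heisenberg group studied by Antonelli and Young (2024). We know of no earlier source for Theorem 3.1.
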